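# The Price of an Unknown Representation Error in Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of conditional moment models that use learned spectral features are tuned with the error of the representation, which cannot be read off the training objective. We characterize the $L_2$ accuracies that one estimator can attain when this error and the order $\beta$ of the source condition are both unknown. Besides the usual minimax bounds there is exactly one constraint, and it couples pairs of models. For black-box features, adaptation over all $\beta\ge\alpha$ is free if and only if $\alpha\ge1$. We also treat a model whose density ratio has unknown Hölder smoothness $\gamma\ge\gamma_0$ in a $d$-dimensional treatment. There, adaptation preserves the minimax exponents if and only if $\alpha\ge\min\{1/2,\ d/(d+4\gamma_0)\}$. Below either threshold the loss is polynomial, and we give its exact exponent.

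## 1 INTRODUCTION

A conditional moment model specifies a function $f_0$ through
$$\mathbb E(y-f_0(x)\mid z)=0.\tag{1}$$
Instrumental variable (IV) regression and proximal causal inference both have this form. Solving (1) means inverting the unknown, ill-posed operator $E:f\mapsto\mathbb E(f(x)\mid z=\cdot)$. Wang et al. (2022) proposed to learn its leading singular functions with a contrastive loss, and to solve (1) in the resulting feature space. Under a source condition of order $\beta$, they bound the $L_2$ error in terms of the *representation error* $\epsilon$, the distance between the learned and true operators.

This error is not observable. The held-out contrastive objective estimates $\chi^2-\epsilon^2$, where $\chi^2$ is the unknown divergence between the law of $(x,z)$ and the product of its marginals. Wang et al. emphasize that $\epsilon$ cannot be estimated reliably, and show that their estimator degrades gracefully as it grows. Their regularization parameters are nevertheless set using $\epsilon$. Recent tuning rules remove the need to know $\beta$, but also take error bounds as input (Tan and Syrgkanis, 2026). We ask: *what is lost by not knowing how good the representation is?*

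The answer is governed by the exponent
$$q(\alpha,\beta):=\frac{\alpha(1+\bar\beta)}{1+\alpha},\qquad \bar\beta:=\min\{\beta,1\}.$$
When $\epsilon$ is known, the minimax rate is the known-operator rate plus $\epsilon^{\bar\beta}$. When it is not, an estimator that also exploits good features at a lower order $\alpha$ must pay $\epsilon^{q(\alpha,\beta)}$. This is a loss precisely when $\alpha<\bar\beta$. We prove that there is no other obstruction, by attaining every profile of accuracies that respects this one.

The obstruction also appears when all data are available and the operator is smooth. We exhibit two Hölder models that each have minimax rate $n^{-1/10}$, while their union has minimax rate $n^{-1/15}$, up to subpolynomial factors.

Section 2 sets up the problem. Section 3 treats black-box representations, and Section 4 treats smooth operators. Sections 5 and 6 discuss related work and limitations.

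## 2 NOTATION AND SETUP

**Notations.** $\|\cdot\|_2$ is the $L_2$ norm under the data distribution, and $\|\cdot\|$ is the Euclidean or operator norm. We use $\wedge,\vee$ for minimum and maximum, $\lesssim$ to hide constants, and $\tilde O$ to hide powers of $\log n$. The operator $E$ is compact, with singular values $1=\sigma_1\ge\sigma_2\ge\cdots$. When it has an integral kernel, that kernel is the density ratio $h_0=dP_{zx}/d(P_z\otimes P_x)$.

**Source condition.** Let $|E|=(E^\top E)^{1/2}$ and $\|f\|_{\mathcal H_\beta}=\inf\{\|w\|_2:f=|E|^\beta w\}$. A law has *order $\beta$* if (1) has a solution with
$$\|f_0\|_{\mathcal H_\beta}\le1,\qquad |y-f_0(x)|\le2\ \text{ a.s.}\tag{2}$$
This is necessarily the solution of least norm. We observe $2n$ i.i.d. samples, with $n\ge2$. An estimator has *accuracy $r$* on a class if $P(\|\hat f-f_0\|_2>r)\le1/10$ for every $P$ in the class.

**Representations.** Let $\Phi(z),\Psi(x)$ be finite-dimensional feature maps. They may have been trained on independent data, and we regard them as fixed. As in Meunier et al. (2025b), we assume that the whitened features are bounded:
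$$\Phi^\top(\mathbb E\Phi\Phi^\top)^{-1}\Phi\le B^2,\qquad \Psi^\top(\mathbb E\Psi\Psi^\top)^{-1}\Psi\le B^2\quad\text{a.s.}\tag{3}$$
Put $\delta:=200B\sqrt{\log n/n}$ and assume $\delta\le1$. With $\Pi_z,\Pi_x$ the projections onto the two spans, the representation error is
$$\varepsilon(P):=\|E-\Pi_zE\Pi_x\|.$$
It is at most the Hilbert–Schmidt error that the contrastive loss controls.

**Example 1 (two explanations of one signal).** Let $u(z),v(x),e(x)$ be bounded and centered, with unit norm. Suppose $u,v$ lie in the feature spans and $\Pi_xe=0$. Let $\alpha<\beta\le1$, $t^{1+\alpha}=\epsilon^{1+\beta}$ and $\mathbb E(y\mid z)=\epsilon^{1+\beta}u(z)$.

- If $h_0=1+tuv$, the features are exact. The solution is $f_0=\epsilon^{q(\alpha,\beta)}v$, and $\|f_0\|_{\mathcal H_\alpha}=1$.
- If $h_0=1+u(tv+\epsilon e)$, the representation error is $\epsilon$. Now $\|f_0\|_{\mathcal H_\beta}\le1$ and $\|f_0\|_2\le\epsilon^\beta$, which is much smaller.

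When $e$ oscillates rapidly with unknown signs, the data cannot distinguish the two cases.

## 3 ADAPTATION WITH BLACK-BOX REPRESENTATIONS

### 3.1 Basis Estimators and Their Error

Run uncentered canonical correlation analysis on $(\Phi,\Psi)$ using the first $n$ samples. This gives correlations $\hat\sigma_j$ and empirically orthonormal functions $\hat\phi_j(z),\hat\psi_j(x)$. For $t$ in the grid $\mathcal T=\{1,\frac12,\frac14,\dots\}\cap[\delta,1]$, let $J_t=\#\{j:\hat\sigma_j>t\}$. Define $\hat f_t\in\operatorname{span}\{\hat\psi_j:j\le J_t\}$ by
$$\hat{\mathbb E}_2[\hat\phi_j(z)(y-\hat f_t(x))]=0,\qquad j\le J_t,$$
and set $\hat f_t=0$ if the system is empty or singular. Here $\hat{\mathbb E}_i$ averages over the $i$-th half of the data. We write $\|f\|_n^2=\hat{\mathbb E}_1f^2$.

**Lemma 1** (Proof in App. A.1). *Assume (2), (3) and $\varepsilon(P)\le\epsilon$, where $\epsilon\in[\delta,1]$. With probability at least $1-1/\log n\ge0.9$, for all $t\in\mathcal T$,*
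$$\|\hat f_t-f_0\|_2\le w_{\beta,\epsilon}(t):=60\cdot3^\beta\Big(t^\beta+\epsilon^{\bar\beta}+\frac{\epsilon^{1+\bar\beta}}t+\frac1t\sqrt{\frac{J_t+\log n}n}\Big).$$
*On the same event, $J_t\le\#\{j:\sigma_j>t/2\}$, and $\|\cdot\|_n$ and $\|\cdot\|_2$ agree within a factor of two on the span of $\Psi$.*

The bound contains two unobservable terms, $t^\beta$ and $\epsilon^{1+\bar\beta}/t$, that move in opposite directions. Standard adaptive methods need one of the two to be known.

### 3.2 The Attainable Accuracies

Fix $L\ge2$ and compact ranges $[\beta_-,\beta_+],[p_-,p_+]\subset(0,\infty)$. A *scenario* is a triple $\theta=(\beta,p,\epsilon)$ with $\beta,p$ in these ranges and $\epsilon\in[\delta,1]$. Let $\mathcal P(\theta)$ consist of the laws satisfying (2), (3), $\sigma_j\le Lj^{-p}$ and $\varepsilon(P)\le\epsilon$. The known-operator rate (Chen and Reiss, 2011) is
$$R_n(\beta,p):=n^{-\beta p/(2(\beta+1)p+1)}.$$

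**Algorithm 1.** The input is a finite set $\Theta$ of scenarios and target accuracies $r:\Theta\to(0,\infty)$.

1. Call $\theta=(\beta,p,\epsilon)$ *plausible* if, for all $t,t'\in\mathcal T$,
$$J_t\le(2L/t)^{1/p},\qquad\|\hat f_t-\hat f_{t'}\|_n\le2w_{\beta,\epsilon}(t)+2w_{\beta,\epsilon}(t').$$
2. Choose a plausible $\hat\theta=(\hat\beta,\hat p,\hat\epsilon)$ with the smallest $r(\hat\theta)$. Return $0$ if there is none.
3. Return $\hat f_t$ for a $t$ minimizing $w_{\hat\beta,\hat\epsilon}$.

**Theorem 1** (Proof in App. A.2 and B.2). *Consider the following conditions, required for all $\theta=(\beta,p,\epsilon)$ and $\theta'=(\alpha,p',\epsilon')$ in $\Theta$:*
$$r(\theta)\ge R_n(\beta,p)+\epsilon^{\bar\beta},\tag{A}$$
$$r(\theta)\vee r(\theta')\ge\epsilon^{q(\alpha,\beta)}.\tag{B}$$

*(i) For any features, if $r$ satisfies (A) and (B), then Algorithm 1 has accuracy $Cr(\theta)$ on $\mathcal P(\theta)$ for every $\theta\in\Theta$.*

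*(ii) Let $x,z\in[0,1]$. Let both feature maps be the indicators of $J$ equal cells, where $J\ge8\vee n^{1/(2p_-+1)}$ is a power of two, and let $B^2=J$. If any estimator has accuracy $r(\theta)$ on $\mathcal P(\theta)$ for every $\theta\in\Theta$, then $Cr$ satisfies (A) and (B).*

*The constant $C$ depends only on $L$ and the two ranges.*

Since $q(\alpha,\beta)\ge\bar\beta$ exactly when $\alpha\ge\bar\beta$, condition (B) adds to (A) only when $\alpha<\beta\wedge1$. In particular, (A) is the minimax rate of a single scenario. The estimators in (ii) see the raw data and need not use the features.

**Corollary 1** (Proof in App. A.2). *Let $\alpha=\beta_-$. One estimator has accuracy*
$$C\big(R_n(\beta,p)+\epsilon^{\,1\wedge q(\alpha,\beta)}\big)$$
*in every scenario. For $\alpha\ge1$ this is the minimax rate. For $\alpha<1$ the loss is unavoidable: in the setting of Theorem 1(ii), an estimator with accuracy $o(\epsilon^{q(\alpha,\beta)})$ on $\mathcal P(\alpha,p,\delta)$ cannot have accuracy $o(\epsilon^{q(\alpha,\beta)})$ on $\mathcal P(\beta,p,\epsilon)$.*

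**Remark 1.** Wang et al. assume $\beta\ge1$, which is therefore exactly the range in which $\epsilon$ need not be known. Their bound depends on the representation through $\epsilon^{1/2}$, or $\epsilon^{2/3}$ when $\beta\ge2$, with tuning based on $\epsilon$. Corollary 1 gives $\epsilon$ plus the known-operator rate, without that tuning. In exchange, it uses (3) and a known bound on the source norm.

## 4 ADAPTATION UNDER UNKNOWN SMOOTHNESS

If the density ratio is smooth, the representation error can be tested at a finer resolution than the representation can be learned. This lowers the threshold but does not remove it.

Let $z$ and $x$ be uniform on the tori $\mathbb T$ and $\mathbb T^d$. Let $\Pi_z^K,\Pi_x^m$ project onto trigonometric polynomials of coordinatewise degree at most $K$ and $m$. Define $\mathcal Q(\beta,\gamma)$ by (2) and
$$\sup_z\|h_0(z,\cdot)\|_{C^\gamma}\le L,\qquad\|(I-\Pi_z^K)E\|\le L\exp(-K)\quad(K\ge1).$$
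The second condition asks for analytic dependence on the instrument. No features are prescribed. An exponent function $\rho$ is *attainable* on a set of pairs $(\beta,\gamma)$ if one estimator has accuracy $n^{-\rho(\beta,\gamma)+o(1)}$ on each of the classes $\mathcal Q(\beta,\gamma)$.

**Theorem 2** (Proof in App. A.3 and B.3). *A function $\rho$ is attainable on a finite set $\Theta\subset(0,\infty)^2$ if and only if, for all $(\beta,\gamma),(\alpha,\gamma')\in\Theta$,*
$$\rho(\beta,\gamma)\le\rho^*(\beta,\gamma):=\frac{\beta}{2(1+\beta)}\wedge\frac{\bar\beta\gamma}{2\gamma+d},\tag{A′}$$
$$\rho(\beta,\gamma)\wedge\rho(\alpha,\gamma')\le\frac{2\gamma}{4\gamma+d}\,q(\alpha,\beta).\tag{B′}$$

Thus $\epsilon$ is replaced by the estimation rate $n^{-\gamma/(2\gamma+d)}$ in (A), and by the smaller testing rate $n^{-2\gamma/(4\gamma+d)}$ in (B).

**Corollary 2** (Proof in App. B.4). *The minimax exponent $\rho^*$ is attainable on $\{\beta\ge\alpha,\ \gamma\ge\gamma_0\}$ if and only if*
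$$\alpha\ge\alpha_*:=\min\Big\{\frac12,\ \frac d{d+4\gamma_0}\Big\}.$$

**Example 2.** For $d=8$, the classes $\mathcal Q(1,1)$ and $\mathcal Q(\frac14,16)$ both have minimax exponent $1/10$. The exponent of their union is $\frac16\cdot\frac25=\frac1{15}$.

## 5 RELATED WORK

Meunier et al. (2025a,b) continue the analysis of Wang et al. (2022). They study two-stage least squares on learned spectral features, at a given dimension where the spectrum has a gap.

Adaptive IV estimators are known under conditions linking the sieve to the operator (Johannes and Schwarz, 2010; Chen et al., 2025). Hoffmann and Reiss (2008) obtain adaptivity for an operator observed in white noise. Closest to our question, Tan and Syrgkanis (2026) adapt to $\beta$ given valid error bounds, and leave the calibration of those bounds to separate analysis. Ghassami et al. (2025) give upper bounds for cross-validated tuning that suggest a loss in rate. Both of these papers assume a realizable hypothesis class, which we do not. We know of no earlier counterpart of (B), (B′) or the two thresholds.

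In deterministic inverse problems, the exponent $\beta\wedge1$ for discretization error is due to Plato and Vainikko (1990), and Lemma 1 is a statistical version of their bound. Bakushinskii (1984) showed that worst-case regularization requires knowledge of the noise level. That result does not carry over to random noise in general (Becker, 2011). Theorem 1 shows that representation error behaves like worst-case noise, although the data are i.i.d.

Algorithm 1 adapts the comparisons of Lepskii (1990). Reducing adaptation to pairs of classes follows Cai and Low (2005), and Hadiji (2019) describes attainable rate profiles for bandits. The black-box formulation is in the spirit of Balakrishnan et al. (2023). The random-sign mixtures and the quadratic test come from Ingster (1987).

## 6 DISCUSSION

The quality of a learned representation need not be known if a strong enough source condition is assumed. Under weaker conditions an estimator must favor some scenarios over others, and Theorems 1 and 2 list the available choices. The results have three limitations.

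- The bounds in (2) and (3) are taken as known, and the constants in Algorithm 1 are not intended for practice.
- Theorem 1 treats representation errors below $\delta$ as equal to $\delta$. Its converse is proved for histogram features.
- Theorem 2 uses uniform marginals and analytic dependence on $z$. We have not determined the exponents for finite smoothness in $z$.

## A Deferred Proofs: Upper Bounds

We use two inequalities for the average $\bar X$ of $n$ i.i.d. centered variables with $\|X_i\|\le M$.

- For symmetric $D\times D$ matrices with $\|\mathbb EX_i^2\|\le v$, we have $P(\|\bar X\|>u)\le2D\exp(-nu^2/(2v+2Mu/3))$ (Tropp, 2012).
- For vectors with covariance at most $vI$, we have $\|\bar X\|\le2\mathbb E\|\bar X\|+\sqrt{2v\ell/n}+2M\ell/n$ with probability at least $1-\exp(-\ell)$ (Bousquet, 2002).

**Lemma 2.** *Let $\hat E$ have finite rank, with $\|\hat E-E\|\le\eta$. Let $t\le1$, and let $F$ be the spectral projection of $|\hat E|$ onto $[0,t]$. Then $\||E|^\beta F\|\le(t+\eta)^\beta+\beta\eta$.*

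*Proof.* Let $F'$ be the corresponding projection for $|\hat E^\top|$, and put $a_\beta=\||E|^\beta F\|\vee\||E^\top|^\beta F'\|$. For $\beta\le1$ and unit $f$, Jensen's inequality gives $\||E|^\beta f\|_2\le\|Ef\|_2^\beta$. The same holds for $E^\top$, so $a_\beta\le(t+\eta)^\beta$.

For $\beta>1$, use $\||E|^\beta f\|_2=\||E^\top|^{\beta-1}Ef\|_2$ and $EF=F'\hat EF+(E-\hat E)F$. Together with their analogues for $E^\top$, these give $a_\beta\le ta_{\beta-1}+\eta$. Induction completes the proof. ∎

### A.1 Proof for Lemma 1

The estimators depend only on the spans, so take $\Phi,\Psi$ orthonormal in population. Put $A=\mathbb E\Phi\Psi^\top$ and $\delta_0=\delta/32$. The joint feature vector has squared norm at most $2B^2$ and dimension at most $2B^2\le n$. Its second moment matrix has norm at most $2$. Apply Tropp's inequality with $M=2B^2$ and $v=4B^2$. Except with probability $4n^{-3}$, both empirical second moment matrices are within $\delta_0$ of their mean. This gives the norm equivalence.

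Let $W_x=(\hat{\mathbb E}_1\Psi\Psi^\top)^{-1/2}$, and define $W_z$ likewise. These matrices and their inverses are within $\delta_0$ of the identity. Hence $A_i=W_z\hat{\mathbb E}_i[\Phi\Psi^\top]W_x$ satisfies
$$\|A_i-A\|\le(1+\delta_0)^3-1\le4\delta_0\le t/8.$$
The $\hat\sigma_j$ are the singular values of $A_1$. Thus $\hat\sigma_j\le\sigma_j+t/8$, which bounds $J_t$.

Let $U,V$ hold the leading $J_t$ singular vectors of $A_1$, so that $\hat\phi=U^\top W_z\Phi$ and $\hat\psi=V^\top W_x\Psi$. The matrix $G=\hat{\mathbb E}_2\hat\phi\hat\psi^\top=U^\top A_2V$ has $\|G^{-1}\|\le2/t$.

**Approximation.** Put $\vartheta=W_x^{-1}\mathbb E[\Psi f_0]$ and $\Delta=(I-VV^\top)\vartheta$. Then
$$f_0=f^\circ+(W_x\Psi)^\top\Delta+f_\perp,\qquad f^\circ=\hat\psi^\top V^\top\vartheta,\quad f_\perp=(I-\Pi_x)f_0.$$
Since $\|E(I-\Pi_x)\|\le\epsilon$, Jensen's inequality gives
$$\|f_\perp\|_2\le\||E|^{\bar\beta}(I-\Pi_x)\|\le\epsilon^{\bar\beta}.$$
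The operator with matrix $A_1$ in the bases $\Phi,\Psi$ is within $2\epsilon$ of $E$. Lemma 2 therefore gives
$$\|\Delta\|\le(t+2\epsilon)^\beta+2\beta\epsilon+\delta_0\le3^\beta(t^\beta+3\epsilon^{\bar\beta}).$$

**Estimation.** We have $\hat f_t-f^\circ=\hat\psi^\top G^{-1}\hat{\mathbb E}_2[\hat\phi(y-f^\circ)]$. The last vector has three parts.

1. Since $U^\top A_1\Delta=0$, the part due to $\Delta$ is $U^\top(A_2-A_1)\Delta$. Its norm is at most $t\|\Delta\|/4$.
2. By Chebyshev's inequality, $\hat{\mathbb E}_2[\Phi f_\perp]$ is within $\delta_0\|f_\perp\|_2$ of its mean, except with probability $1/(36\log n)$. That mean has norm at most $\epsilon\|f_\perp\|_2$. Hence $\|\hat{\mathbb E}_2[\hat\phi f_\perp]\|\le4\epsilon^{1+\bar\beta}$.
3. Given the first half, $\hat\phi(y-f_0)$ is centered by (1). Apply Bousquet's inequality with $M=4B$, $v=16$ and $\ell=3\log n$. Its average has norm at most $13\sqrt{(J_t+\log n)/n}$ for all $t\in\mathcal T$, except with probability $n^{-2}$.

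Multiplying these bounds by $4/t$ and adding $\|f^\circ-f_0\|_2\le2\|\Delta\|+\epsilon^{\bar\beta}$ gives the claim. Finally, $\delta\le1$ forces $\log n\ge10$, and the failure probabilities sum to at most $1/\log n$. ∎

### A.2 Proof for Theorem 1(i) and Corollary 1

We first balance two error bounds. Given $(\beta,\epsilon)$, $(\beta',\epsilon')$ and $t_1\in(0,1]$, put $\alpha=\beta\wedge\beta'$ and $\eta=\epsilon^{1+\bar\beta}\vee\epsilon'^{\,1+\bar\beta'}$. Let $t$ be the smallest grid point that is at least $t_1\vee\delta\vee\eta^{1/(1+\alpha)}$. Then
$$t^\alpha\lesssim t_1^\alpha+\delta^\alpha+\eta^{\alpha/(1+\alpha)},\qquad \eta/t\le\eta^{\alpha/(1+\alpha)},\qquad\delta^\alpha\le\epsilon^{\bar\beta}+\epsilon'^{\,\bar\beta'}.$$
Consequently,
$$w_{\beta,\epsilon}(t)+w_{\beta',\epsilon'}(t)\lesssim t_1^\alpha+\frac1{t_1}\sqrt{\frac{J_t+\log n}n}+\epsilon^{\bar\beta}+\epsilon'^{\,\bar\beta'}+\epsilon^{q(\alpha,\beta)}+\epsilon'^{\,q(\alpha,\beta')}.\tag{4}$$

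Let $P\in\mathcal P(\theta)$, and work on the event of Lemma 1. Then $\theta$ is plausible, so $r(\hat\theta)\le r(\theta)$. Since $\hat\theta$ is plausible, the output satisfies
$$\|\hat f-f_0\|_2\le8w_{\hat\beta,\hat\epsilon}(t)+w_{\beta,\epsilon}(t)\qquad\text{for all }t\in\mathcal T.$$
Let $(\alpha,p_0)$ be the first two entries of whichever of $\theta,\hat\theta$ has the smaller order. Apply (4) with $t_1=n^{-p_0/D}$, where $D=2(\alpha+1)p_0+1$. Plausibility gives $J_t+\log n\lesssim n^{1/D}$, so the first two terms are $O(R_n(\alpha,p_0))$. Condition (A) bounds the first four terms, and (B) the last two, by a multiple of $r(\theta)\vee r(\hat\theta)=r(\theta)$. This proves (i).

For Corollary 1, the stated profile satisfies (A) and (B), because $q$ increases in its first argument. Let $\Theta$ have mesh $1/\log n$ in $\beta$ and $p$, starting at the lower endpoints, with $\epsilon\in\mathcal T$. Rounding $\beta,p$ down and $\epsilon$ up enlarges the class. It changes the profile by a bounded factor, since $\epsilon\ge1/n$. The negative statement is (B) in Theorem 1(ii). ∎

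### A.3 Proof for Theorem 2: Sufficiency

Write $\epsilon_\gamma=n^{-\gamma/(2\gamma+d)}$ and $\tau_\gamma=n^{-2\gamma/(4\gamma+d)}\le\epsilon_\gamma$. Let $K=\lceil\log n\rceil$ and $m_\gamma=\lceil n^{1/(2\gamma+d)}\rceil$. All events below have probability tending to one, uniformly over the classes. On $\mathcal Q(\beta,\gamma)$, Jackson's inequality gives
$$\|E(I-\Pi_x^m)\|_{\rm HS}\lesssim m^{-\gamma}.\tag{5}$$

**One class.** Use trigonometric features of degrees $K$ and $m_\gamma$. Then $B^2\asymp m_\gamma^d$ and $J_t\le2K+1$. For large $n$, Lemma 1 applies with $\epsilon=\epsilon_\gamma\log n$. Apply (4) with two equal pairs and $t_1=n^{-1/(2+2\beta)}$. This gives an estimator $\hat f_{\theta\theta}$ with error $\tilde O(n^{-\rho^*(\theta)})$ on $\mathcal Q(\theta)$.

**Two classes.** Let $\theta=(\beta,\gamma)$ and $\theta'=(\beta',\gamma')$, with $\gamma'\ge\gamma$. Put $m=\lceil n^{2/(4\gamma+d)}\rceil\ge m_{\gamma'}$ and
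$$S=\|\Pi_z^KE(\Pi_x^m-\Pi_x^{m_{\gamma'}})\|_{\rm HS}^2=\sum_k(\mathbb E\chi_k)^2.$$
Here $\chi_k$ runs over the $O(Km^d)$ relevant products of real Fourier basis functions. Estimate $S$ without bias by
$$\hat S=\frac1{n(n-1)}\sum_{i\ne j\le n}\sum_k\chi_k(z_i,x_i)\chi_k(z_j,x_j).$$
Since $h_0\le L$, Hoeffding's variance formula gives
$$\operatorname{Var}\hat S\lesssim S/n+Km^d/n^2\lesssim S/n+\tau_\gamma^4\log n.$$
By Chebyshev's inequality, $|\hat S-S|\le S/2+\tau_\gamma^2\log n$.

If $\hat S>(\epsilon_{\gamma'}^2+\tau_\gamma^2)\log n$, return $\hat f_{\theta\theta}$. By (5), this branch is not taken under $\theta'$. Otherwise return $\hat f_t$, computed with degrees $K$ and $m_{\gamma'}$, where $t$ is chosen as in (4) with
$$\epsilon'=\epsilon_{\gamma'}\log n,\qquad\epsilon=(\epsilon_{\gamma'}+\tau_\gamma)\log n,\qquad t_1=n^{-1/(2+2\alpha)},\qquad\alpha=\beta\wedge\beta'.$$
Under $\theta'$, Lemma 1 applies with $(\beta',\epsilon')$. Under $\theta$, taking the second branch implies
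$$\varepsilon(P)\le L/n+\sqrt S+O(m^{-\gamma})\le\epsilon.$$
This is a deterministic property of $P$, so Lemma 1 then applies with $(\beta,\epsilon)$.

All exponents of $\epsilon,\epsilon'$ in (4) are at least $\bar\alpha$. The error of the second branch is therefore
$$\tilde O\big(n^{-\alpha/(2+2\alpha)}+\epsilon_{\gamma'}^{\bar\alpha}+\tau_\gamma^{\bar\beta}+\tau_\gamma^{q(\alpha,\beta)}\big).$$
Condition (A′) controls the first three terms, and (B′) controls the last. The resulting estimator $\hat f_{\theta\theta'}=\hat f_{\theta'\theta}$ has error $\tilde O(n^{-(\rho(\theta)\wedge\rho(\theta'))})$ on both classes.

**All classes.** Number the elements of $\Theta$ in order of decreasing $\rho$. Put $r_j=n^{-\rho(\theta_j)}(\log n)^C$. For $C$ large and $i\le j$, the estimator $\hat f_{ij}$ has error at most $r_j$ on classes $i$ and $j$. Return $\hat f_{ii}$ for the smallest $i$ such that $\|\hat f_{ii}-\hat f_{il}\|_2\le2r_l$ for all $l>i$. The true index $j$ passes this test. Hence $i\le j$, and the error is at most $3r_j$. ∎

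## B Deferred Proofs: Lower Bounds

### B.1 Construction

All laws below have $y\in\{\pm1\}$ and density $h(z,x)+yg(z)$ with respect to the uniform distribution, where $h$ has uniform marginals. Then $h_0=h$ and $\mathbb E(y\mid z)=g$. The residual bound in (2) holds whenever $\|f_0\|_\infty\le1$.

We use Assouad's argument in the following form. Let laws indexed by $\xi\in\{\pm1\}^N$ have solutions $\bar f+b\sum_k\xi_k\psi_k$, with $\psi_k$ orthonormal. Suppose that laws differing in one sign have one-sample $\chi^2$ divergence at most $1/(4n)$. Then
$$\text{no estimator has accuracy below }b\sqrt{N/8}\text{ on this family.}\tag{6}$$
Indeed, Pinsker's inequality bounds the total variation between neighboring $2n$-sample laws by $1/2$. For uniform $\xi$, the sign of $\langle\hat f-\bar f,\psi_k\rangle$ is thus wrong with probability at least $1/4$. It follows that at least $N/8$ signs are wrong with probability at least $1/8$.

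Let $u_1,u_2$ be bounded, centered, orthonormal functions of $z$. Let $v_1,v_2$ be such functions of $x$, supported in $[0,\frac12]^d$. Divide $[\frac12,1]^d$ into $N=m^d$ equal cubes. Let $\psi_k$ be a copy of a fixed smooth, centered bump, supported inside the $k$-th cube and scaled to unit $L_2$ norm. Put $e_\xi=N^{-1/2}\sum_k\xi_k\psi_k$. Then
$$\|e_\xi\|_2=1,\qquad\|e_\xi\|_\infty\lesssim1,\qquad\|e_\xi\|_{C^\gamma}\lesssim m^\gamma.$$

Fix $\alpha\le\bar\beta$ and a small constant $\kappa>0$. For $0<s\le\kappa/2$, put $t=s^{(1+\bar\beta)/(1+\alpha)}\le s$ and
$$h'=1+\kappa u_1v_1+tu_2v_2,\qquad h_\xi=h'+s\,u\,e_\xi.$$
Here $u=u_2$ if $\beta\le1$, and $u=u_1+u_2$ if $\beta>1$.

**Lemma 3.** *There is a common $g$ for which $h'$ defines a law $P'$ of order $\alpha$, and each $h_\xi$ defines a law $P_\xi$ of order $\beta$. For some $c>0$ independent of $s,m,n$:*

*(a) If $N\ge64ns^2$, no estimator has accuracy $cs^{\bar\beta}$ on $\{P_\xi\}$.*

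*(b) If $N\ge64n^2s^4$, no estimator has accuracy $cs^{q(\alpha,\beta)}$ on $\{P'\}\cup\{P_\xi\}$.*

*Proof.* We take $g$ to be an eigenfunction of $E_\xi E_\xi^\top$, which does not depend on $\xi$. If the eigenvalue is $\lambda$, the solution is $f_\xi=E_\xi^\top g/\lambda$, and $\|f_\xi\|_{\mathcal H_\beta}=\|g\|_2\lambda^{-(1+\beta)/2}$. Write $f'$ for the solution under $P'$, and let $a>0$ be a small constant.

For $\beta\le1$, take $g=as^{1+\beta}u_2$. Then $\lambda=s^2+t^2$ and
$$f'=\frac{as^{1+\beta}}tv_2,\qquad f_\xi=\frac{as^{1+\beta}}{s^2+t^2}(tv_2+se_\xi).$$

For $\beta>1$, the matrix of $E_\xi E_\xi^\top$ on the span of $u_1,u_2$ is
$$\begin{pmatrix}\kappa^2+s^2&s^2\\s^2&t^2+s^2\end{pmatrix}.$$
Its top eigenvalue $\lambda$ lies in $[\kappa^2,\kappa^2+2s^2]$. The eigenvector is $(1,\mu)$, where $\mu=s^2/(\lambda-t^2-s^2)\asymp s^2$. Take $g=a(u_1+\mu u_2)$. Then
$$f'=a\Big(\frac{v_1}\kappa+\frac\mu tv_2\Big),\qquad f_\xi=\frac a\lambda\big(\kappa v_1+t\mu v_2+s(1+\mu)e_\xi\big).$$

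In both cases $t^{1+\alpha}=s^{1+\bar\beta}$. It follows that the two source norms and the sup norms of $g,f',f_\xi$ are $O(a)$. For small $\kappa$, and then small $a$, condition (2) holds and all densities are at least $1/2$. The formulas also give
$$\langle f_\xi,e_\xi\rangle\gtrsim s^{\bar\beta},\qquad\langle f'-f_\xi,v_2\rangle\gtrsim s^{1+\bar\beta}/t=s^{q(\alpha,\beta)}.$$

Changing one sign gives a $\chi^2$ divergence of at most $16s^2/N$, so (a) follows from (6).

For (b), disjointness of the bumps gives
$$\int \frac{dP_\xi\,dP_{\xi'}}{dP'}=1+\sum_k\xi_k\xi_k'a_k,\qquad0\le a_k\le4s^2/N.$$
The $\chi^2$ divergence of the uniform mixture of the $P_\xi^{\otimes2n}$ from $P'^{\otimes2n}$ is therefore at most
$$\prod_k\cosh(2na_k)-1\le\exp(32n^2s^4/N)-1<1.$$
Their total variation distance is at most $1/2$. An accuracy below half the separation of $f'$ from the $f_\xi$ would give a test with total error at most $1/5$, a contradiction. ∎

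### B.2 Proof for Theorem 1(ii)

Take $d=1$, and let $u_i=v_i$ be the Haar functions on $[0,\frac14]$ and $[\frac14,\frac12]$. Take $s=\kappa\epsilon/2$, and let $m$ be a large multiple of $J$. Then $\Pi_xe_\xi=0$, so $\varepsilon(P')=0$ and $\varepsilon(P_\xi)\le\sqrt2s<\epsilon$. Apart from $\sigma_1=1$, each operator has two nonzero singular values, both at most $2\kappa\le3^{-p_+}$. Hence $P_\xi\in\mathcal P(\theta)$ and $P'\in\mathcal P(\theta')$.

Lemma 3(a), used with $\alpha=\bar\beta$, gives the second term of (A). Lemma 3(b) gives (B) when $\alpha<\bar\beta$. In the remaining case (B) follows from (A).

For the first term of (A), let $D=2(\beta+1)p+1$. Let $K\le J$ be the smallest power of two with $K\ge n^{1/D}$, and put $t=K^{-p}/2$. Divide $[0,1]$ into $K$ equal cells and set
$$h=1-t+tK\,\mathbf 1\{z,x\text{ lie in the same cell}\}.$$
The operator multiplies centered step functions on these cells by $t$. Thus $\sigma_j\le j^{-p}$, and the representation error is zero.

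Let $\psi_k$, $k\le K/2$, be the Haar functions on consecutive pairs of cells. Take $f_\xi=at^\beta\sqrt{2/K}\sum_k\xi_k\psi_k$ and $g_\xi=tf_\xi$. For small $a$, condition (2) holds and the densities are at least $1/4$. Neighboring laws have $\chi^2\le32a^2t^{2+2\beta}/K\le32a^2/n$. By (6), the accuracy is at least a multiple of $t^\beta\asymp R_n(\beta,p)$. ∎

### B.3 Proof for Theorem 2: Necessity

Take $u_1=\sqrt2\cos2\pi z$, $u_2=\sqrt2\sin2\pi z$, smooth $v_1,v_2$, and $s=\kappa m^{-\gamma}/2$. For small $\kappa$ we have $P_\xi\in\mathcal Q(\beta,\gamma)$ and $P'\in\mathcal Q(\alpha,\gamma')$.

With $m=\lceil n^{1/(2\gamma+d)}\rceil$, Lemma 3(a) gives the second bound in (A′). With $m=\lceil n^{2/(4\gamma+d)}\rceil$, Lemma 3(b) gives (B′) for $\alpha<\bar\beta$. In the remaining case (B′) follows from (A′).

For the first bound in (A′), take $t=\kappa n^{-1/(2+2\beta)}$, $h=1+tu_1v_1$ and $g=\pm at^{1+\beta}u_1$. The solutions are $\pm at^\beta v_1$, and $\chi^2\le8a^2/n$. Apply (6) with $N=1$. ∎

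**Remark 2.** The lower bounds also hold among laws with injective $E$. In each law above, add $\sum_jc_j\tilde u_j(z)\tilde v_j(x)$ to $h$. Here $(\tilde v_j)$ is an orthonormal basis of $\ker E$, and $(\tilde u_j)$ is orthonormal in $\ker E^\top$. In B.2 choose both sequences bounded. In B.3 choose $\tilde v_j$ smooth and $\tilde u_j$ trigonometric. If the $c_j>0$ are small enough, $f_0$ and class membership are preserved, and the sample law changes arbitrarily little.

### B.4 Proof for Corollary 2

Put $k=d/\gamma$. The right side of (B′) is less than $\alpha/(2+2\alpha)$ exactly when $k>4\bar\beta$. It is less than $\bar\beta\gamma/(2\gamma+d)$ exactly when
$$\frac\alpha{1+\alpha}<\frac{\bar\beta(4+k)}{2(1+\bar\beta)(2+k)}.\tag{7}$$
The right side of (7) decreases in $k$, and equals $\bar\beta/(1+2\bar\beta)$ at $k=4\bar\beta$. A violation of (B′) by $\rho^*$ needs both inequalities. It therefore forces $\alpha<\bar\beta/(1+\bar\beta)$ and $\bar\beta\le1\wedge d/(4\gamma_0)$, and hence $\alpha<\alpha_*$.

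Conversely, let $\alpha<\alpha_*$. Choose $\beta<1\wedge d/(4\gamma_0)$ with $\alpha<\beta/(1+\beta)$. Choose $k\le d/\gamma_0$ just above $4\beta$, so that (7) holds. Choose $\gamma'\ge\gamma_0\vee d/(2\alpha)$, so that $\rho^*(\alpha,\gamma')=\alpha/(2+2\alpha)<\beta/(2+2\beta)$. Then $\rho^*$ violates (B′).

For $\alpha\ge\alpha_*$, Theorem 2 shows that $\rho^*$ is attainable on every finite subset of the range, for every $L$. To obtain one estimator, take increasing finite grids $\Theta_j$ that approximate every point of the range from below. Choose increasing $n_j$ such that, for $n\ge n_j$, the estimator for $\Theta_j$ with $L=j+1$ has accuracy $n^{-\rho^*+1/j}$. Use that estimator when $n_j\le n<n_{j+1}$. The classes are nested up to a bounded change in $L$, and $\rho^*$ is continuous, so this estimator attains $\rho^*$ on the whole range. ∎
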